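# Online Composite Mirror Descent with a Mirror Map Built from the Inputs: Minimax Rates for Linear Prediction on Every Convex Body

Claude

*Autonomous unpublished manuscript*

**Keywords:** Composite mirror descent, Learning theory, Last iterate, Gaussian smoothing, Minimax rates

## Abstract

Standard error bounds for online composite mirror descent need a strongly convex mirror map. Such a map must be designed for each geometry, and the resulting bound cannot beat the rate attainable against an adversary. For linear prediction from independent, identically distributed data, we give one formula for the mirror map that works on every convex body. It is the conjugate of the body's support function, smoothed by a Gaussian whose covariance is built from the second moments of the inputs.

We consider convex losses with bounded derivative on the body, any finite convex regularizer, and linearly decaying step sizes over a known horizon $T$. The expected excess risk of the last iterate is bounded by a Rademacher-type average of the input distribution. For every body and every compact input set, the worst case of this bound matches, up to a universal constant, the minimax risk under the absolute loss of estimators with values in the body.

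The basic method reads $2T$ inputs in advance. A variant makes one pass over $3T$ examples in $\mathbb R^d$ and stores $O(d^2\log(2dT))$ numbers on average. We also show that mirror maps supported on the body and fixed in advance cannot give this guarantee, for any deterministic step sizes.

## 1 Introduction

Mirror descent (Nemirovsky & Yudin, 1983) replaces the squared Euclidean distance in gradient descent by the Bregman distance
$$D_\Psi(w,\tilde w)=\Psi(w)-\Psi(\tilde w)-\langle w-\tilde w,\nabla\Psi(\tilde w)\rangle$$
of a *mirror map* $\Psi$. Its performance depends on how well $\Psi$ fits the problem. This paper is about how to choose $\Psi$.

Let $\mathcal D\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. Write $h(v)=\max_{w\in\mathcal D}\langle w,v\rangle$ for its support function. Examples $z_t=(x_t,y_t)$ are drawn independently from a probability measure $\rho$ on $\mathbb R^d\times\mathbb R$. For a loss $\phi$ and a regularizer $r$, put
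$$\mathcal E^\phi(w)=\int\phi(y,\langle w,x\rangle)\,d\rho,\qquad \mathcal E^{\phi,r}=\mathcal E^\phi+r,\qquad w_r^*\in\arg\min_{w\in\mathcal D}\mathcal E^{\phi,r}(w).$$
With $\phi'_-$ the left derivative in the second argument, **online composite mirror descent** (Duchi et al., 2010) is the iteration
$$w_{t+1}=\arg\min_{w\in\mathcal D}\ \eta_t\langle w-w_t,\phi'_-(y_t,\langle w_t,x_t\rangle)x_t\rangle+\eta_tr(w)+D_\Psi(w,w_t).\tag{1.1}$$

Lei & Zhou (2017) proved the rate $O(T^{-1/2}\log T)$ for the last iterate of the unconstrained version of (1.1), for strongly convex $\Psi$ and objectives with Hölder continuous gradients. When the horizon is known, suitable step sizes remove the logarithm (Jain et al., 2019; Zamani & Glineur, 2023; Liu & Zhou, 2024).

These results take $\Psi$ as given. Suppose that $\Psi$ is $\sigma$-strongly convex for a norm $\|\cdot\|$ and varies by at most $M$ on $\mathcal D$, and that $\|x\|_*\le R$. For a 1-Lipschitz loss the bound then has order $R\sqrt{M/(\sigma T)}$. The same quantity bounds the average regret against an adversary, and that can be far larger than the statistical rate.

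**Example 1.** Define $\theta_j\in\mathbb R^d$ by $\theta_j(i)=1$ for $i\ge j$ and $\theta_j(i)=-1$ for $i<j$. Let $\mathcal D$ be the convex hull of $\pm\theta_1,\dots,\pm\theta_d$, which contains every monotone vector in $[-1,1]^d$. Let the input set $\mathcal X$ be the unit ball of $\ell_1$, and take the absolute loss. If $d\ge2^T$, binary search with random labels forces an expected average regret of at least 1 (Littlestone, 1988). So no strongly convex mirror map gives a useful bound of the above form. Yet the statistical rate is $O(T^{-1/2})$ for all $d$, as we show below.

We give up strong convexity as the design principle. For a positive definite matrix $V$ and $Z\sim N(0,V)$, define the **Gaussian mirror map** $\Psi$ by
$$\Phi(v)=\mathbb E_Z\,h(v+Z),\qquad \Psi(w)=\sup_{v\in\mathbb R^d}\{\langle w,v\rangle-\Phi(v)\}.\tag{1.2}$$
Appendix A shows that (1.1) is well defined for this $\Psi$.

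**Assumption 1.** The functions $\phi(y,\cdot):\mathbb R\to\mathbb R$ and $r:\mathbb R^d\to\mathbb R$ are convex. The input $x$ and the losses $\phi(y,\langle w,x\rangle)$, $w\in\mathcal D$, are integrable. For some $G>0$, almost surely $|\phi'_-(y,\langle w,x\rangle)|\le G$ for all $w\in\mathcal D$.

For bounded data, Assumption 1 covers all the losses considered by Lei & Zhou (2017), including the hinge, logistic and least squares losses. We use
$$V=\delta^2I+\sum_{i=1}^{2T}x_ix_i^\top,\qquad w_1=\nabla\Phi(0),\qquad \eta_t=\frac{T+1-t}{2GT}\quad(1\le t\le T).\tag{1.3}$$
Thus $\Psi$ depends on the $T$ training inputs and on $T$ further unlabeled inputs. It does not depend on the labels, the loss or the regularizer. The parameter $\delta>0$ only makes $V$ invertible and may be arbitrarily small.

Throughout, $C$ denotes a universal constant, $\epsilon_i$ are independent random signs, and $\omega=\mathbb E\,h(\zeta)$ with $\zeta\sim N(0,I)$. For a compact set $\mathcal X\subset\mathbb R^d$, let
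$$\kappa_T=\max_{1\le m\le T}\ \max_{x_1,\dots,x_m\in\mathcal X}\ \frac1{\sqrt m}\,\mathbb E\,h\Big(\sum_{i=1}^m\epsilon_ix_i\Big).$$

**Theorem 1.** *Let $\mathcal D$ be any convex body and $\mathcal X$ any compact set.*

*(a) If Assumption 1 holds and the inputs lie in $\mathcal X$, then (1.1)–(1.3) satisfies*
$$\mathbb E[\mathcal E^{\phi,r}(w_{T+1})-\mathcal E^{\phi,r}(w_r^*)]\le CG\Big(\frac{\kappa_T}{\sqrt T}+\frac{\delta\omega}T\Big).$$

*(b) Let $\phi(y,a)=|y-a|$, so that $G=1$. For every estimator $\hat w\in\mathcal D$ based on $3T$ labeled examples, there is a finitely supported $\rho$ with inputs in $\mathcal X$ such that*
$$\mathbb E[\mathcal E^\phi(\hat w)]-\min_{\mathcal D}\mathcal E^\phi\ge\frac{\kappa_T}{14\sqrt T}.$$

Every strongly convex map as above satisfies $\kappa_T\le R\sqrt{2M/\sigma}$ (Kakade et al., 2008). So (1.2) matches the best of all those bounds, up to a constant, without any choice of norm.

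It can also do much better. In Example 1, convexity lets us take the $x_i$ in $\kappa_T$ to be coordinate vectors. After sorting them, $h(\sum_i\epsilon_ix_i)\le\max_l|S_m-2S_l|$, where $S_l=\sum_{i\le l}\epsilon_i$. Doob's inequality then gives $\kappa_T\le5$ in every dimension.

## 2 Main Results

Theorem 1(a) follows from a bound that adapts to the input distribution. Let $\xi_i$ be independent standard normal variables, independent of the data, and define
$$\mathcal R_m=\frac1m\mathbb E\,h\Big(\sum_{i=1}^m\epsilon_ix_i\Big),\qquad \mathcal M_T=\frac1T\mathbb E\,h\Big(\sum_{i=1}^T\sinh(\xi_i)x_i\Big).$$
Here $\mathcal R_m$ is the Rademacher complexity of $\mathcal D$ under $\rho$. In Appendix C we show that
$$\mathcal M_T\le\frac{5\kappa_T}{\sqrt T}\quad\text{for inputs in }\mathcal X,\qquad\qquad \mathcal M_T\le e^{\sqrt{2\log(2T)}}\,\mathcal R_T\quad\text{in general}.\tag{2.1}$$

**Theorem 2.** *Under Assumption 1, for every convex body $\mathcal D$, the iteration (1.1)–(1.3) satisfies*
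$$\mathbb E[\mathcal E^{\phi,r}(w_{T+1})-\mathcal E^{\phi,r}(w_r^*)]\le CG\Big(\mathcal M_T+\frac{\delta\omega}T\Big).\tag{2.2}$$

The inputs need not be bounded, and the bound does not depend on $r$.

**Example 2.** Let $\mathcal D$ be the set of $m\times m$ matrices of trace norm at most $m$, and let $x$ be a uniformly random matrix unit. Here $\kappa_T\ge m$, so any bound $R\sqrt{M/(\sigma T)}$ needs $T\gg m^2$ to be small. The matrix Bernstein inequality (Tropp, 2012) gives $\mathcal R_T\le C\sqrt{m\log(2m)/T}$ for $T\ge m\log(2m)$. By (2.1), $\mathcal M_T\to0$ as $m\to\infty$ already for $T=\lceil m^{1+a}\rceil$, with any fixed $a>0$.

The closest earlier results concern the universality of mirror descent. Srebro et al. (2011) showed that some mirror map nearly attains the adversarial rate in general symmetric geometries. Gatmiry et al. (2024) compute nearly optimal regularizers in time exponential in $d$. For independent data, Sridharan (2012, Chapter 8) proved near-optimality when Rademacher type and martingale type agree, and noted that the bounds do not match in general. Cheng et al. (2019) relate the optimality of Euclidean and non-Euclidean methods to the quadratic convexity of the domain. For linear prediction, Theorem 1 needs no geometric condition, loses no logarithm, and holds for the last iterate.

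Several ingredients of (1.2) are known. Adapting the mirror map to second moments is the idea behind AdaGrad (Duchi et al., 2011). Smoothing a support function is how Abernethy et al. (2014) interpret perturbed-leader algorithms, and Berthet et al. (2020) study the conjugate. Perturbations carried by sample points appear in Block et al. (2022) and Haghtalab et al. (2022).

When the inputs are known in advance, Cesa-Bianchi & Shamir (2011) and Rakhlin et al. (2012) attain Rademacher-type regret. Their forecasters predict individual labels, and their guarantees concern cumulative loss. To our knowledge, the optimality of the mirror descent iterate itself on every body is new, as is the one-pass result below.

Unlike Lei & Zhou (2017), we need a compact domain and a known horizon. We also use the form $\phi(y,\langle w,x\rangle)$ of the loss, and make no claim for general convex objectives.

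### 2.1 Learning in one pass

The look-ahead in (1.3) can be removed by storing only the examples of large leverage. Put $\lambda=1/(8\log(2dT))$ and read $3T$ examples once, as follows.

1. Form $A=\delta^2I+\sum_{i=1}^Tx_ix_i^\top$. Call an input $x$ *light* if $x^\top A^{-1}x\le\lambda$, and *heavy* otherwise.
2. Form $V=A+\sum_{i=T+1}^{2T}x_ix_i^\top$. Store those of $z_{T+1},\dots,z_{2T}$ whose input is heavy.
3. For $t=1,\dots,T$, read $z_{2T+t}$ and toss a fair coin. On heads, select this example if its input is light. On tails, draw $i$ uniformly from $\{T+1,\dots,2T\}$ and select $z_i$ if it was stored. If nothing was selected, use a fixed null example with input $0$. Make one step of (1.1)–(1.3) with this example and the regularizer $r/2$.

**Theorem 3.** *Under Assumption 1, the last iterate of the one-pass method satisfies (2.2). The expected number of stored examples is at most $d(1+8\log(2dT))$.*

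Between steps, the method keeps only these examples, the matrices $A$ and $V$, and the current iterate. By (2.1) it also satisfies the minimax bound of Theorem 1(a). The saving in storage matters when $T$ is much larger than $d$.

### 2.2 Implementation by linear optimization

Let $U(v)$ be a measurable choice of maximizer of $\langle\cdot,v\rangle$ over $\mathcal D$. When $r=0$, the iteration (1.1) becomes
$$w_t=\nabla\Phi(v_t),\qquad v_{t+1}=v_t-\eta_t\phi'_-(y_t,\langle w_t,x_t\rangle)x_t,\tag{2.3}$$
with $v_1=0$ and $\nabla\Phi(v)=\mathbb E_Z\,U(v+Z)$.

**Corollary 4.** *Let Assumption 1 hold and $r=0$. In (2.3), replace each $w_t$ by the average $\hat w_t$ of $T^2$ independent copies of $U(v_t+Z)$. Then Theorems 2 and 3 hold for $\hat w_{T+1}$.*

Thus $(T+1)T^2$ linear optimizations over $\mathcal D$ suffice, and $\Psi$ never has to be evaluated.

### 2.3 Mirror maps fixed in advance

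For $r=0$, the form (2.3) describes mirror descent with any Legendre mirror map whose domain lies in $\mathcal D$. Within this class, dependence on the data is necessary.

**Theorem 5.** *Take $\mathcal D$ and $\mathcal X$ from Example 1 with $d\ge2^{5^T}$, and let $\phi(y,a)=|y-a|$. Fix any differentiable convex $\Phi:\mathbb R^d\to\mathbb R$ with gradients in $\mathcal D$, any $v_1$, and any $\eta_1,\dots,\eta_T>0$. Then there is a $\rho$ with at most three atoms in $\mathcal X\times[-1,1]$ for which (2.3) has*
$$\mathbb E[\mathcal E^\phi(w_{T+1})]-\min_{\mathcal D}\mathcal E^\phi\ge10^{-6}.$$

On the same problems, the Gaussian mirror map with small $\delta$ has error $O(T^{-1/2})$.

## 3 Ideas and Novelty in the Analysis

Strong convexity of $\Psi$ amounts to a bound, in *every* direction $x$, on the second difference
$$\Delta(v,x)=\Phi(v+x)+\Phi(v-x)-2\Phi(v)\ge0.$$
In Example 1 no useful bound of this kind exists. Our main observation is that (1.2) satisfies such a bound *on average over the inputs*, and does so at all points $v$ simultaneously.

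**Lemma 6.** *If $V\succeq\sum_{i=1}^nx_ix_i^\top$, then for all $v\in\mathbb R^d$ and $0\le s\le1$,*
$$\sum_{i=1}^n\Delta(v,sx_i)\le s^2\,\mathbb E_\xi\,h\Big(\sum_{i=1}^n\sinh(\xi_i)x_i\Big).$$

An adversary can always present an input with large $\Delta$, but a random input rarely has one. Since the lemma is uniform in $v$, the dependence of the iterates on the sample is harmless.

The second point is that an average bound is enough for a one-step progress inequality.

**Lemma 7.** *Suppose that $V,w_1,\dots,w_t$ and a random variable $\Gamma$ are measurable with respect to a $\sigma$-algebra $\mathcal A_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal A_t]$. Let the example used at step $t$ have conditional law $\nu_t$, and let $F_t(w)=\int\phi(y,\langle w,x\rangle)\,d\nu_t$. Assume that the derivative bound of Assumption 1 holds $\nu_t$-almost surely on $\{x\ne0\}$, and that*
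$$\int\Delta(v,sx)\,d\nu_t\le\Gamma s^2\qquad\text{for all }v\in\mathbb R^d,\ 0\le s\le1.\tag{3.1}$$
*Then for every $\mathcal A_t$-measurable $w\in\mathcal D$,*
$$\eta_t\mathbb E_t[(F_t+r)(w_{t+1})-(F_t+r)(w)]\le\mathbb E_t[D_\Psi(w,w_t)-D_\Psi(w,w_{t+1})]+4G^2\Gamma\eta_t^2.$$

In Theorem 2, conditioning on the mirror map turns the sample into a draw without replacement, as in Shamir (2016). The risk $F_t$ then changes with $t$. We handle this with a version of the suffix argument of Shamir & Zhang (2013) that allows errors decaying slowly towards the end of the run. Put
$$\psi(j)=\log^{-2}(eT/j),\qquad 0<j\le T.$$
This function is increasing, and $j/T\le2\psi(j)$.

**Lemma 8.** *Let $F$ be a possibly random function on $\mathcal D$ with integrable oscillation, and let $\beta\ge0$. Suppose that for all $t\le T$ and $w\in\{w_r^*,w_1,\dots,w_t\}$,*
$$\eta_t\mathbb E[F(w_{t+1})-F(w)]\le\mathbb E[D_\Psi(w,w_t)-D_\Psi(w,w_{t+1})]+\eta_t\beta\,\psi(T+1-t).$$
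*Then $\mathbb E[F(w_{T+1})-F(w_r^*)]\le4G\,\mathbb E[\Phi(0)]/T+3\beta$.*

The last point concerns the one-pass method, where a fresh input is not one of those that formed $V$. If its leverage is small, the Hessian of $\Phi$ still controls a full step. Let $b(x)=h(x)+h(-x)$, so that $\int b(x)\,d\rho=2\mathcal R_1$.

**Lemma 9.** *For every $v$ we have $\operatorname{tr}(V\nabla^2\Phi(v))\le\Phi(0)$. If $x^\top V^{-1}x\le\lambda\le\frac12$ and $0\le s\le1$, then*
$$\Delta(v,sx)\le s^2\min\Big\{b(x),\ e\,x^\top\nabla^2\Phi(v)x+e^{-1/(8\lambda)}b(x)\Big\}.$$

The trace bound is the Gaussian integration by parts used by Abernethy et al. (2014). Lemmas 6 and 9 are proved in Appendix A, and Lemmas 7 and 8 in Appendix B.

## 4 Proving Main Results

We begin with some facts about random averages. For fixed $x_i$, the function $a\mapsto\mathbb E\,h(\sum_i\epsilon_ia_ix_i)$ is convex and even in each $a_i$. Hence
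$$\mathbb E\,h\Big(\sum_i\epsilon_ia_ix_i\Big)\ \text{ is nondecreasing in each }|a_i|.\tag{4.1}$$
Since $h$ is subadditive and $|\xi|\le|\sinh\xi|$, the matrix $V$ in (1.3) gives
$$\mathbb E[\Phi(0)]\le2T\mathcal M_T+\delta\omega.\tag{4.2}$$

Write $\operatorname{osc}f=\sup_{\mathcal D}f-\inf_{\mathcal D}f$, and let $\hat F_m$ be the empirical risk of $m$ independent examples. Symmetrization and contraction (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9) bound each of $\mathbb E\sup_{\mathcal D}\pm(\hat F_m-\mathcal E^\phi)$ by $2G\mathcal R_m$. Therefore
$$\mathbb E\operatorname{osc}(\hat F_m-\mathcal E^\phi)\le4G\mathcal R_m.\tag{4.3}$$
The same bound holds if the loss is multiplied by the indicator of a fixed set of inputs.

**Lemma 10.** *(a) For $1\le j\le T$ we have $j\mathcal R_j\le CT\mathcal M_T\,\psi(j)$.*

*(b) For $m\le T$, $x_1,\dots,x_m\in\mathcal X$ and $a\in\mathbb R^m$, let $N(u)=\#\{i:|a_i|>u\}$. Then*
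$$\mathbb E\,h\Big(\sum_{i=1}^m\epsilon_ia_ix_i\Big)\le\kappa_T\int_0^\infty\sqrt{N(u)}\,du.$$

Lemma 10 is proved in Appendix C. Part (b) is the usual multiplier argument (van der Vaart & Wellner, 1996, Section 2.9).

*Proof of Theorem 2.* Attach to $x_{T+1},\dots,x_{2T}$ their unobserved labels. For $t\le T+1$, let $\nu_t$ be the empirical measure of $z_t,\dots,z_{2T}$, and let $F_t$ be its risk. Let $\mathcal A_t$ be generated by $z_1,\dots,z_{t-1}$ and $\nu_t$.

The matrix $V$ is a symmetric function of the inputs, so $V,w_1,\dots,w_t$ are $\mathcal A_t$-measurable. By exchangeability, $z_t$ has conditional law $\nu_t$. This measure gives each index weight at most $1/T$. Lemma 6 therefore yields (3.1) with
$$\Gamma=\frac1T\,\mathbb E_\xi\,h\Big(\sum_{i=1}^{2T}\sinh(\xi_i)x_i\Big),\qquad \mathbb E\,\Gamma\le2\mathcal M_T.$$

Fix $t\le T$ and put $j=T+1-t$. Then
$$4G^2\Gamma\eta_t=2G\Gamma j/T\le4G\Gamma\psi(j).\tag{4.4}$$
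If $\hat F$ is the empirical risk of $z_t,\dots,z_T$, then $F_t-F_{T+1}=\frac j{T+j}(\hat F-F_{T+1})$. By (4.3) and Lemma 10(a),
$$\mathbb E\operatorname{osc}(F_t-F_{T+1})\le\frac{4Gj}T(\mathcal R_j+\mathcal R_T)\le CG\mathcal M_T\,\psi(j).$$

Take expectations in Lemma 7 and replace $F_t$ by $F_{T+1}$ at this cost. We obtain the hypothesis of Lemma 8 with $F=F_{T+1}+r$ and $\beta=CG\mathcal M_T$. With (4.2), this gives
$$\mathbb E[F(w_{T+1})-F(w_r^*)]\le CG(\mathcal M_T+\delta\omega/T).$$
Finally, $\mathbb E\operatorname{osc}(F-\mathcal E^{\phi,r})\le4G\mathcal R_T\le CG\mathcal M_T$, and (2.2) follows. □

*Proof of Theorem 3.* We proceed in three steps.

**Step 1: Storage.** We use an exchangeability argument as in Cohen et al. (2015). For a fresh input $x$, let $\ell=x^\top A^{-1}x$. Then
$$\frac\ell{1+\ell}=x^\top(A+xx^\top)^{-1}x.$$
The corresponding quantities for the $T+1$ inputs that form $A+xx^\top$ are exchangeable and sum to at most $d$. So $\mathbb E[\ell/(1+\ell)]\le d/(T+1)$. Markov's inequality gives $T\,\mathbb P(\ell>\lambda)\le d(1+1/\lambda)$, which is the storage bound.

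**Step 2: Second moments of the light inputs.** Condition on $A$, and let
$$H=\int_{\rm light}xx^\top d\rho,\qquad B=A+TH.$$
We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $d\times d$ matrices have norm at most $\lambda$ and their means sum to $I$, then their sum is $\succeq I/2$ with probability at least $1-de^{-1/(8\lambda)}$.

Apply this to the matrices $B^{-1/2}x_ix_i^\top B^{-1/2}\mathbf 1_{\{x_i\text{ light}\}}$, $T<i\le2T$, together with $B^{-1/2}AB^{-1/2}$ split into $\lceil1/\lambda\rceil$ equal parts. The norm condition holds because $B\succeq A$. Outside an event $\Omega$ of probability at most $1/T$, we get $V\succeq B/2\succeq TH/2$.

**Step 3: Risk.** Condition on the first $2T$ examples. The selected examples are then independent with a common law $\nu$. Up to an additive constant, the risk of $\nu$ is $\hat F/2$, where
$$\hat F(w)=\int_{\rm light}\phi(y,\langle w,x\rangle)\,d\rho+\frac1T\sum_{T<i\le2T,\ x_i\text{ heavy}}\phi(y_i,\langle w,x_i\rangle).$$

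Light inputs satisfy $x^\top V^{-1}x\le\lambda$. Outside $\Omega$, Lemma 9 gives $\operatorname{tr}(H\nabla^2\Phi(v))\le2\Phi(0)/T$. We apply Lemma 9 to the light inputs, using its bound $s^2b(x)$ on $\Omega$, and Lemma 6 to the stored inputs. This shows that $\nu$ satisfies (3.1) with
$$\Gamma=\frac{2e\,\Phi(0)}T+2\mathcal R_1\Big(\frac1T+\mathbf 1_\Omega\Big)+\frac1T\,\mathbb E_\xi\,h\Big(\sum_{i=T+1}^{2T}\sinh(\xi_i)x_i\Big).$$
By (4.2) and Lemma 10(a) with $j=1$, we have $\mathbb E\,\Gamma\le C(\mathcal M_T+\delta\omega/T)$.

Now apply Lemma 7 with the regularizer $r/2$ and with $\mathcal A_t$ the history before step $t$. By (4.4), Lemma 8 applies to $F=(\hat F+r)/2$ with $\beta=4G\,\mathbb E\Gamma$. This bounds the expected excess of $\hat F+r$ by the right side of (2.2).

The set of heavy inputs depends only on $A$. So (4.3) gives $\mathbb E\operatorname{osc}(\hat F-\mathcal E^\phi)\le4G\mathcal R_T\le CG\mathcal M_T$, and (2.2) follows. □

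*Proof of Corollary 4.* Let $(x_t,y_t)$ be the example used at step $t$, and let $c_t=\phi'_-(y_t,\langle\hat w_t,x_t\rangle)$. The points $w_t=\nabla\Phi(v_t)$ follow (1.1) with gradient $c_tx_t$. For $w\in\mathcal D$,
$$\phi(y_t,\langle w_t,x_t\rangle)-\phi(y_t,\langle w,x_t\rangle)\le c_t\langle w_t-w,x_t\rangle+2G|\langle\hat w_t-w_t,x_t\rangle|.$$
Include the earlier simulation variables in $\mathcal A_t$. The proof of Lemma 7 then goes through with this one additional term.

For any $x$, the number $\langle\hat w_t,x\rangle$ is an average of $T^2$ conditionally independent variables with mean $\langle w_t,x\rangle$ and range at most $b(x)$. In both methods $\mathbb E\,b(x_t)\le2\mathcal R_1$. So the additional term has expectation at most
$$4G\mathcal R_1/T\le CG\mathcal M_T\,\psi(1),$$
and it is absorbed into $\beta$. In the same way, replacing $w_{T+1}$ by $\hat w_{T+1}$ costs at most $2G\mathcal R_1/T\le CG\mathcal M_T$. □

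*Proof of Theorem 1.* Part (a) follows from Theorem 2 and (2.1).

For (b), we may assume $\kappa_T>0$. Let $m$ and $x_1,\dots,x_m$ attain $\kappa_T$. Put
$$n=3T,\qquad \gamma=\tfrac14\sqrt{m/n},\qquad L=\max_{w\in\mathcal D,\,x\in\mathcal X}|\langle w,x\rangle|.$$
Draw hidden signs $\epsilon_1,\dots,\epsilon_m$. An example is generated by drawing a uniform index $i$ and taking the input $x_i$. Its label is $L\epsilon_i$ with probability $(1+\gamma)/2$, and $-L\epsilon_i$ otherwise. For $w\in\mathcal D$,
$$\mathcal E^\phi(w)=L-\frac\gamma m\Big\langle w,\sum_i\epsilon_ix_i\Big\rangle.$$
Averaged over the hidden signs, the minimal risk is $L-\gamma\kappa_T/\sqrt m$.

Reveal the indices to the estimator, and let $\mu_i$ be the posterior mean of $\epsilon_i$. Given the indices, the $\mu_i$ are independent and symmetric. If $i$ occurs $n_i$ times, the conditional mean of $|\mu_i|$ is the total variation distance between the two possible laws of its labels. Their Hellinger affinity is $(1-\gamma^2)^{n_i/2}$, so this distance is at most
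$$\sqrt{1-(1-\gamma^2)^{n_i}}\le\gamma\sqrt{n_i}.$$
Hence $\mathbb E\sum_i|\mu_i|\le m/4$. Since $|\mu_i|\le1$, Lemma 10(b) and the Cauchy–Schwarz inequality give
$$\mathbb E\Big\langle\hat w,\sum_i\epsilon_ix_i\Big\rangle\le\mathbb E\,h\Big(\sum_i\mu_ix_i\Big)\le\kappa_T\Big(\mathbb E\sum_i|\mu_i|\Big)^{1/2}\le\frac{\kappa_T\sqrt m}2.$$
The excess risk, averaged over the hidden signs, is therefore at least
$$\frac{\gamma\kappa_T}{2\sqrt m}=\frac{\kappa_T}{8\sqrt{3T}}\ge\frac{\kappa_T}{14\sqrt T}.\qquad\square$$

*Proof of Theorem 5.* Shifting and rescaling $\Phi$, we may assume $v_1=0$ and $\sum_t\eta_t=1$. Put $c_0=10^{-6}$ and $\alpha=10^{-4}$. Suppose that the expected excess risk is at most $c_0$ for every admissible $\rho$. We show that $\Phi$ must both grow and be smooth on average, and that a martingale argument in the style of Pisier (1975) rules this out.

**Step 1: Growth.** For $\|u\|_1\le1$, take the single atom $(u,1)$. Then $v_{T+1}=u$, so $\langle\nabla\Phi(u),u\rangle\ge h(u)-c_0$. Apply this to $\tau u$ for $\tau\in[\frac14,1]$, and use $\langle\nabla\Phi(\tau u),u\rangle\ge-h(u)$ for $\tau<\frac14$. Integrating in $\tau$ gives
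$$\Phi(u)-\Phi(0)\ge h(u)/2-2c_0.\tag{4.5}$$

**Step 2: Smoothness.** Let $k$ be the first index with $\eta_k\ge4\sum_{t>k}\eta_t$. Before $k$, the tail sums of the step sizes shrink by a factor of at most 5 per step. Hence $\eta_k\ge4\cdot5^{-T}$.

Fix $0<\gamma\le\eta_k/4$, a vector $u$ with $\|u\|_1\le\alpha$, a coordinate vector $\mathbf e$, and $y\in[-1,1]$. Let $\rho$ be uniform on $(u,1)$, $(\mathbf e,y)$ and $(0,0)$. Comparison with $y\theta_1\in\mathcal D$ gives
$$\mathbb E|\langle w_{T+1},\mathbf e\rangle-y|\le3c_0+2\alpha.\tag{4.6}$$

Let $S$ be the sum of $\eta_t$ over those $t\ne k$ at which the first atom is drawn. Its law does not depend on $u$, $\mathbf e$ or $y$. The function
$$f(a)=\langle\nabla\Phi(Su+a\mathbf e),\mathbf e\rangle$$
is nondecreasing and takes values in $[-1,1]$. Let $I=(f(-\gamma),f(\gamma))$, and let $J$ be the length of $I$.

Fix all draws except the $k$-th. Compare the two runs in which that draw is the second atom and the third atom, respectively. Both end at points $Su+a\mathbf e$, and their values of $a$ differ by at least
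$$\eta_k-2\sum_{t>k}\eta_t\ge2\gamma.$$
In one of them $|a|\ge\gamma$, so its final prediction at $\mathbf e$ lies outside $I$. The left side of (4.6) is thus at least $\frac13\mathbb E\operatorname{dist}(y,\mathbb R\setminus I)$. Averaging over $y\in[-1,1]$ gives $\mathbb E J^2/24\le3c_0+2\alpha$, and therefore
$$\mathbb E\,J\le0.07.\tag{4.7}$$

If $\eta_k>\frac12$, take $u=0$ and $\gamma=\frac18$. The first inequality of Step 1, applied to $\pm\mathbf e/8$, gives $J\ge2-16c_0$. This contradicts (4.7). Hence $\eta_k\le\frac12$ and $\mathbb ES\ge\frac16$.

**Step 3: Binary search.** Put $N=5^T$, $\gamma=\alpha/N$ and $\tilde\Phi(u)=\mathbb E\,\Phi(Su)$. Since $S\le1$, (4.7) implies
$$\tilde\Phi(u+\gamma\mathbf e)+\tilde\Phi(u-\gamma\mathbf e)-2\tilde\Phi(u)\le0.07\gamma\qquad\text{whenever }\|u\|_1\le\alpha.$$
As $d\ge2^N$, binary search provides coordinate vectors $\mathbf e_i$, depending only on $\epsilon_1,\dots,\epsilon_{i-1}$, with the following property. For every sign sequence, some $\theta_j$ has $\epsilon_i\langle\theta_j,\mathbf e_i\rangle=1$ for all $i\le N$.

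The martingale $u_l=\gamma\sum_{i\le l}\epsilon_i\mathbf e_i$ satisfies $\|u_l\|_1\le\alpha$ and $h(u_N)\ge\alpha$. The last display gives
$$\mathbb E\,\tilde\Phi(u_N)-\tilde\Phi(0)\le0.035\alpha.$$
By (4.5), the same quantity is at least $\alpha/12-2c_0>0.06\alpha$. This is a contradiction. □

## Appendix

### A The Gaussian Mirror Map

The function $h$ is Lipschitz, with gradient $U$ almost everywhere. So $\Phi$ is smooth and $\nabla\Phi(v)=\mathbb E\,U(v+Z)$.

Suppose $\Phi$ were affine on a segment with direction $u\ne0$. Since $Z$ has full support, $h$ would be affine on every translate of that segment. This would give $h(u)+h(-u)=0$, which is impossible for a convex body. So $\Phi$ is strictly convex.

From $h\le\Phi\le h+\Phi(0)$ we see that $-\Phi(0)\le\Psi\le0$ on $\mathcal D$ and $\Psi=\infty$ elsewhere. By Legendre duality (Rockafellar, 1970, Theorems 26.1 and 26.5), $\Psi$ is strictly convex and differentiable on the interior of $\mathcal D$, with $\nabla\Psi=(\nabla\Phi)^{-1}$, and it has no subgradient on the boundary. Since $r$ is finite, (1.1) has a unique minimizer, which lies in the interior. Finally, $\nabla\Psi(w_1)=0$ gives
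$$D_\Psi(w,w_1)=\Psi(w)+\Phi(0)\le\Phi(0),\qquad w\in\mathcal D.\tag{A.1}$$

*Proof of Lemma 6.* Write $Z=Z_0+\sum_i\xi_ix_i$, where $Z_0$ is an independent Gaussian vector. Shifting the variable $\xi_i$ gives
$$\nabla\Phi(v+\tau x_i)=\mathbb E\big[e^{\tau\xi_i-\tau^2/2}\,U(v+Z)\big].$$
Therefore
$$\Delta(v,sx_i)=\int_0^s\langle\nabla\Phi(v+\tau x_i)-\nabla\Phi(v-\tau x_i),x_i\rangle\,d\tau=\mathbb E\big[a(\xi_i)\langle U(v+Z),x_i\rangle\big],$$
where $a(\xi)=2\int_0^se^{-\tau^2/2}\sinh(\tau\xi)\,d\tau$. The same point $U(v+Z)\in\mathcal D$ appears for every $i$. Summing over $i$ gives
$$\sum_i\Delta(v,sx_i)=\mathbb E\Big\langle U(v+Z),\sum_ia(\xi_i)x_i\Big\rangle\le\mathbb E\,h\Big(\sum_ia(\xi_i)x_i\Big).$$
The function $a$ is odd. Since $|\sinh(\tau\xi)|\le\tau|\sinh\xi|$ for $0\le\tau\le1$, we have $|a(\xi)|\le s^2|\sinh\xi|$. Now condition on the $|\xi_i|$ and use (4.1). □

*Proof of Lemma 9.* Differentiating the Gaussian density gives $\nabla^2\Phi(v)=\mathbb E[U(v+Z)Z^\top]V^{-1}$. Hence
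$$\operatorname{tr}(V\nabla^2\Phi(v))=\mathbb E\langle U(v+Z),Z\rangle\le\mathbb E\,h(Z)=\Phi(0).$$

Let $x\ne0$ and $\ell=x^\top V^{-1}x$. Write $Z=Z_\perp+\vartheta x$ with $\vartheta=x^\top V^{-1}Z/\ell$. Then $\vartheta$ is independent of $Z_\perp$ and has density
$$p(u)=\sqrt{\ell/(2\pi)}\,e^{-\ell u^2/2}\le1.$$
The convex function $u\mapsto\mathbb E\,h(v+Z_\perp+ux)$ has slopes in $[-h(-x),h(x)]$. Its second derivative is thus a positive measure $\mu$ of mass at most $b(x)$. For $g(\tau)=\Phi(v+\tau x)$ we get
$$g''(\tau)=\int p(u-\tau)\,d\mu(u)\le b(x).$$

Let $|\tau|\le1$. If $\ell|u|\le1$, then $p(u-\tau)\le e\,p(u)$. Otherwise $|u-\tau|\ge1/(2\ell)$, and so $p(u-\tau)\le e^{-1/(8\lambda)}$. Hence
$$g''(\tau)\le e\,g''(0)+e^{-1/(8\lambda)}b(x).$$
The claim follows from $g''(0)=x^\top\nabla^2\Phi(v)x$ and $\Delta(v,sx)\le s^2\max_{|\tau|\le s}g''(\tau)$. □

### B Proofs of Lemmas 7 and 8

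As in Liu & Zhou (2024), we evaluate the whole objective at $w_{t+1}$. This avoids any growth condition on $r$.

*Proof of Lemma 7.* Put $v=\nabla\Psi(w_t)$ and $u=w_{t+1}-w_t$. For any $x$, the Fenchel–Young inequality gives
$$\langle u,x\rangle\le D_\Psi(w_{t+1},w_t)+\big[\Phi(v+x)-\Phi(v)-\langle w_t,x\rangle\big].$$
The bracket and its counterpart for $-x$ are nonnegative and sum to $\Delta(v,x)$. With $s=2G\eta_t\le1$, it follows that
$$G\eta_t|\langle u,x\rangle|\le\tfrac12D_\Psi(w_{t+1},w_t)+\tfrac12\Delta(v,sx).\tag{B.1}$$

Let $g_t=\phi'_-(y_t,\langle w_t,x_t\rangle)x_t$. The optimality condition for (1.1), the convexity of $r$ and the three-point identity for $D_\Psi$ give
$$\eta_t\big[\langle g_t,w_{t+1}-w\rangle+r(w_{t+1})-r(w)\big]\le D_\Psi(w,w_t)-D_\Psi(w,w_{t+1})-D_\Psi(w_{t+1},w_t).\tag{B.2}$$
By convexity and the bound on $\phi'_-$,
$$F_t(w_t)-F_t(w)\le\mathbb E_t\big[\langle g_t,w_{t+1}-w\rangle+G|\langle u,x_t\rangle|\big],$$
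$$F_t(w_{t+1})-F_t(w_t)\le G\int|\langle u,x\rangle|\,d\nu_t.$$

Add these two inequalities, multiply by $\eta_t$, take $\mathbb E_t$, and use (B.2). Apply (B.1) to both terms containing $u$. The terms $D_\Psi(w_{t+1},w_t)$ cancel. What remains is $\int\Delta(v,sx)\,d\nu_t$, which is at most $4G^2\Gamma\eta_t^2$ by (3.1). □

*Proof of Lemma 8.* Put
$$e_t=\mathbb E[F(w_{t+1})-F(w_r^*)],\qquad S_k=\sum_{t=k}^T\eta_t,\qquad a_k=\frac1{S_k}\sum_{t=k}^T\eta_te_t.$$
The expected Bregman distances in the sums below are finite, by induction on $t$ from the hypothesis.

Sum the hypothesis over all $t$ with $w=w_r^*$. By (A.1) and $S_1=(T+1)/(4G)$,
$$a_1\le4G\,\mathbb E[\Phi(0)]/T+\beta.$$
For $k<T$, summing over $t>k$ with $w=w_{k+1}$ gives $a_{k+1}-e_k\le\beta\psi(T-k)$. Therefore
$$a_{k+1}-a_k=\frac{\eta_k}{S_k}(a_{k+1}-e_k)\le\frac{2\beta\,\psi(T-k)}{T-k+2}.$$
Since $\psi$ is increasing,
$$\sum_{i=1}^{T-1}\frac{\psi(i)}{i+2}\le\int_0^T\frac{du}{u\log^2(eT/u)}=1.$$
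Hence $e_T=a_T\le a_1+2\beta$. □

### C Proofs of Lemma 10 and (2.1)

*Proof of Lemma 10.* (a) Form $j$ disjoint blocks of $k=\lfloor T/j\rfloor$ indices. Keep the largest $|\sinh\xi_i|$ in each block and set all other multipliers to zero. By (4.1), this does not increase the expectation $T\mathcal M_T$. The retained inputs are independent copies of $x$ and are independent of the block maxima. Jensen's inequality therefore gives
$$T\mathcal M_T\ge j\mathcal R_j\ \mathbb E\max_{i\le k}|\sinh\xi_i|\ge j\mathcal R_j\,\sinh\Big(\mathbb E\max_{i\le k}|\xi_i|\Big).$$
The claim follows from the elementary bounds
$$\mathbb E\max_{i\le k}|\xi_i|\ge\frac{\sqrt{\log(ek)}}C,\qquad \sinh u\ge\frac{u^4}{14}\ \ (u\ge0),\qquad \log(ek)\ge\frac12\log\frac{eT}j.$$

(b) We may replace $a_i$ by $|a_i|$. Then
$$\sum_i\epsilon_i|a_i|x_i=\int_0^\infty\sum_{i:\,|a_i|>u}\epsilon_ix_i\,du.$$
Now use the sublinearity of $h$ and the definition of $\kappa_T$. □

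*Proof of (2.1).* Apply Lemma 10(b) with $a_i=\sinh\xi_i$. By Jensen's inequality and $\mathbb P(|\xi|>\tau)\le e^{-\tau^2/2}$,
$$T\mathcal M_T\le\kappa_T\sqrt T\int_0^\infty e^{-\tau^2/4}\cosh\tau\,d\tau=e\sqrt\pi\,\kappa_T\sqrt T\le5\kappa_T\sqrt T.$$
For the second bound, (4.1) gives $\mathcal M_T\le\mathcal R_T\,\mathbb E\max_{i\le T}e^{|\xi_i|}$. With $p=\sqrt{2\log(2T)}\ge1$, the last expectation is at most $(2Te^{p^2/2})^{1/p}=e^p$. □
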